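# Optimal Convergence Rate and Rank of Ternary Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary SVD (TSVD) approximates an $M\times N$ matrix, $M\le N$, by $U\operatorname{diag}(S)V$, where $U$ and $V$ have entries in $\{0,\pm1\}$. Chen et al. proved that a greedy transition to this form contracts the squared error by $1-\cos^2(2\theta)/M$ per step. Their proof needs an angle condition on the singular vectors, which can fail in high dimension. We give a deterministic greedy step that needs no condition and is optimal, up to an absolute constant, for every spectrum. On square matrices it contracts by $1-16/(81M)$. We then determine, for all $M$, $N$ and $\varepsilon\le 1/2$, the worst-case TSVD rank needed for relative error $\varepsilon$. In both the Frobenius and the operator norm it is

$$\Theta\left(M\min\left\{N,\ \frac{b+L}{\log_2(2+L/b)}\right\}\right),\qquad b=\log_2\frac1\varepsilon,\quad L=\log_2\frac NM .$$

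## 1 Introduction

Linear mappings carry most of the arithmetic in a neural network, and ternary weights turn their multiplications into additions. Chen et al. [1] exploit this by writing a weight matrix as a weighted sum of $K$ ternary outer products. The cost of the layer grows with $K$, so the basic theoretical question is how fast the error can fall as $K$ increases.

Their algorithm repeatedly ternarizes the leading singular vectors of the residual. Their main theorem [1, Theorem 2] says that if both vectors move by an angle at most $\theta<\pi/4$, the squared Frobenius error contracts by $1-\cos^2(2\theta)/M$. This would give relative error $\varepsilon$ at rank $O(M\log(1/\varepsilon))$. However, they can guarantee such an angle only in dimensions up to 55.

The unconditional bounds that we know of are weaker. The same form is studied as the semidiscrete decomposition [2, 3], for which Kolda and O'Leary prove the factor $1-1/(MN)$. The recent ExTernD [4, Proposition 2] has the same guarantee. For sign factors, exponential decay is observed experimentally in [5]. Nikiforov's comparison of the top singular value with the normalized cut norm [6, Theorem 3] implies that some step achieves $1-c/(M\log M\log N)$; see [7, 8, 9] for related inequalities. Ternarizing the longest row by [1, Theorem 1] gives $1-c/(M\log N)$, and writing every entry in binary gives rank $O(M\log(N/\varepsilon))$. Each of these loses at least a factor $\log N$ on square matrices at fixed tolerance.

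The contributions of this paper are:

- **An unconditional and sharp convergence theorem** (Theorem 1). We find the worst-case gain of one greedy step for every prescribed spectrum, up to an absolute constant. The best contraction factor is $1-\Theta(1/(M\ln(eN/M)))$.
- **The optimal rank** (Theorem 2). We give matching upper and lower bounds for every shape and tolerance. The upper bound is a deterministic polynomial-time construction. The lower bound holds for every TSVD, with arbitrary real $S$.
- **Operator norm guarantees.** Theorem 2 also covers the operator norm, which [1] uses in its random matrix tests but not in its theory.

## 2 Preliminary

### 2.1 TSVD and Greedy Iteration

Let $\mathbb T=\{0,\pm1\}$. By transposition we assume $M\le N$. A *TSVD of rank $K$* is a product $U\operatorname{diag}(S)V$ with $U\in\mathbb T^{M\times K}$, $S\in\mathbb R^K$ and $V\in\mathbb T^{K\times N}$. Here rank means the inner dimension, which may exceed $M$. Ranks add when TSVDs are added. Vector norms are Euclidean unless marked, and implied constants are absolute.

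For a residual $R$ and nonzero ternary vectors $u,v$, define the *gain* $g_R(u,v)=(u^\top Rv)^2/(\|u\|^2\|v\|^2)$. Then

$$\min_s\|R-s\,uv^\top\|_F^2=\|R\|_F^2-g_R(u,v).\tag{1}$$

A greedy iteration starts from $R_0=W$, selects a pair $(u,v)$, and subtracts the optimal multiple of $uv^\top$. Refitting all of $S$ by least squares, as in [1], can only improve that step.

### 2.2 Cost Model and Sign Families

Running times count real arithmetic operations and exact SVDs. By [10], one can construct in polynomial time a family $\Xi$ of $O(M^2)$ vectors in $\{\pm1\}^M$ whose uniformly random member $\xi$ has unbiased, 4-wise independent coordinates. Expanding the fourth power gives

$$\mathbb E\langle\xi,a\rangle^4\le3\|a\|^4\qquad(a\in\mathbb R^M).\tag{2}$$

## 3 Ternary SVD without the Angle Condition

### 3.1 Direct Transition Algorithm

The leading singular pair alone is not enough. Suppose a unit vector $p$ makes an angle $\alpha\in(\pi/4,\pi/2)$ with its ternarization $u$. This happens for $p[k]\propto\sqrt k-\sqrt{k-1}$ in large dimension. Write $u/\|u\|=p\cos\alpha+p'\sin\alpha$, with $p'$ a unit vector orthogonal to $p$. The matrix $R=pp^\top-\cot^2\!\alpha\;p'p'^\top$ has leading pair $(p,p)$, but $u^\top Ru=0$, so the iteration stalls. This also shows that the condition printed as $\theta>\pi/4$ in [1] must be read as $\theta<\pi/4$.

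We therefore mix several singular vectors before ternarizing. Let $T_k(x)$ keep the signs of the $k$ entries of $x$ that are largest in absolute value, and set the others to zero. Ties are broken by index, and $\operatorname{sign}(0)=1$.

> **Algorithm 1: one greedy step.** Input: $R\ne0$.
>
> 1. Compute the SVD $R=\sum_{i\le M}\sigma_ip_iq_i^\top$, with $\sigma_1\ge\dots\ge\sigma_M\ge 0$.
> 2. For every $r\le M$ and $\xi\in\Xi$, form $x=\sum_{i\le r}\xi_i\sqrt{\sigma_i}\,p_i$ and $y=\sum_{i\le r}\xi_i\sqrt{\sigma_i}\,q_i$.
> 3. Among all resulting pairs $(T_k(x),T_l(y))$, $1\le k\le M$, $1\le l\le N$, return one with the largest gain.

For $t\ge1$ put $\lambda(t)=\frac14(3+\sqrt{\ln t})^2$. This function is increasing, and $\frac14\ln(et)\le\lambda(t)\le\frac52\ln(et)$.

**Theorem 1** (proved in Section S1.1). *For $\sigma_1\ge\dots\ge\sigma_M\ge0$ let*

$$G(\sigma)=\max_{1\le r\le M}\frac{\sigma_1^2+\dots+\sigma_r^2}{r\,\lambda(M/r)\,\lambda(N/r)}.$$

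*(a) For every nonzero $M\times N$ matrix $R$ with singular values $\sigma$, the pair returned by Algorithm 1 satisfies*

$$\min_s\|R-s\,uv^\top\|_F^2\le\|R\|_F^2-G(\sigma)\le\left(1-\frac{16}{9M\big(3+\sqrt{\ln(N/M)}\big)^2}\right)\|R\|_F^2 .$$

*(b) For every $\sigma$ there is an $M\times N$ matrix with these singular values on which every ternary pair has gain at most $38^2\,G(\sigma)$.*

**Corollary 1.** *On every square matrix, greedy iteration with Algorithm 1 satisfies*

$$\|R_K\|_F^2\le\left(1-\frac{16}{81M}\right)^K\|W\|_F^2 .$$

*For general shapes, the largest fraction of the squared error that one ternary term can always remove is $\Theta(1/(M\ln(eN/M)))$.*

The first statement is (a) with $N=M$. The second combines (a) with (b) for $\sigma=(1,\dots,1)$.

**Remark 1.** The angle recommended in [1] is $\theta=0.576$, for which $\cos^2(2\theta)\approx0.165$. On square matrices the unconditional constant $16/81\approx0.198$ is larger. Moreover, the candidates with $r=1$ include the pair chosen in [1], up to sign. So the bound of [1] also holds for Algorithm 1 whenever its hypothesis does.

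**Remark 2.** Up to constants, the term $r=1$ of $G$ is Nikiforov's inequality, and part (b) is built from his example [6]. The improvement comes from large $r$. Rounding by level sets is standard [7, 8, 9]. Rounding with 4-wise independent signs was used for the cut norm by Alon and Naor [11].

### 3.2 Optimal Rank

Theorem 1 settles a single step, but terms chosen together can do better than its iterated bound. Let $K_F(M,N,\varepsilon)$ be the least $K$ such that every $W\in\mathbb R^{M\times N}$ has a TSVD $A$ of rank $K$ with $\|W-A\|_F\le\varepsilon\|W\|_F$. Define $K_{\rm op}$ in the same way with the operator norm. Put

$$\Phi(b,L)=\frac{b+L}{\log_2(2+L/b)}\qquad(b\ge1,\ L\ge0).$$

**Theorem 2** (proved in Sections S1.3–S1.5). *Let $1\le M\le N$, $0<\varepsilon\le\frac12$, $b=\log_2(1/\varepsilon)$ and $L=\log_2(N/M)$. Then both $K_F(M,N,\varepsilon)$ and $K_{\rm op}(M,N,\varepsilon)$ are*

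$$\Theta\big(M\min\{N,\Phi(b,L)\}\big).$$

*In either norm, a deterministic algorithm attains the upper bound in time polynomial in $N$.*

Since $b\le\Phi(b,L)\le b+L$, two special cases follow.

**Corollary 2.** *If $N/M$ is bounded by a fixed power of $1/\varepsilon$, the optimal rank has order $M\min\{N,\log(1/\varepsilon)\}$. If $\varepsilon$ is fixed and $N/M\to\infty$, it has order*

$$M\,\frac{\log(N/M)}{\log\log(N/M)}.$$

So the rank $O(M\log(1/\varepsilon))$ suggested by [1] holds without any hypothesis in the first regime. In the second regime no algorithm can achieve it.

The denominator of $\Phi$ comes from the following number system.

**Lemma 1** (proved in Section S1.2). *For $b\ge1$ and $L\ge0$ there are $k=O(\Phi(b,L))$ and $s\in\mathbb R^k$ with this property: for every real $x$ with $2^{-L}\le|x|\le1$, some $t\in\mathbb T^k$ satisfies $|x-\langle t,s\rangle|\le2^{-b}|x|$. Both $s$ and $t$ are computable in time polynomial in $b+L$.*

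Binary expansion would need about $b+L$ scales. It is wasteful because only a window of about $b$ digits matters for any one $x$. We let distant digits share the same scales.

**Remark 3.** The closest earlier result is Goemans' lemma (see [12]): a positive sequence of ternary combinations of $k$ reals that at least halves at each step has length $O(k\log k)$. Its tightness is attributed to Goldmann, building on Håstad [13]. Our lower bound is a multidimensional relative of that lemma. The triangular character construction in Lemma 1 comes from coin weighing [14, 15]. We also flatten columns with a signed Hadamard transform, as in [16].

## 4 Conclusion and Discussion

The angle condition in the convergence theory of TSVD can be removed. Both the one-step rate and the total rank are now determined up to absolute constants.

These are worst-case results, and we report no experiments. The constants in Theorem 2 are large. Lemma 1 relies on cancellation, and its scales are numbers with $O(b+L)$ bits. We have optimized the rank, which is the number of multiplications in a TSVD layer. The number of additions also depends on sparsity, which we do not treat.

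### 4.1 Connection with Binary Factors

A ternary vector is the average of two sign vectors, and also the difference of two $0/1$ vectors. Each ternary term is therefore a combination of four terms of either kind. Both kinds are themselves ternary. Hence Theorem 2 also gives the optimal width of signed cut decompositions [5], and of decompositions with $0/1$ factors, in both norms.

# Supplemental Materials

## S1 Proof

### S1.1 Proof of Theorem 1

**Part (a).** For $x\in\mathbb R^d$, let $x_1^*\ge\dots\ge x_d^*$ be the absolute values of its entries, and put $x_{d+1}^*=0$. Then $x=\sum_k(x_k^*-x_{k+1}^*)T_k(x)$ and $\|T_k(x)\|=\sqrt k$. Define

$$\|x\|_*=\sum_k(x_k^*-x_{k+1}^*)\sqrt k=\sum_kx_k^*\omega_k,\qquad \omega_k=\int_{k-1}^k\frac{dt}{2\sqrt t}.$$

Let $g$ be the gain of the returned pair. For every $(x,y)$ formed by the algorithm, expanding both vectors gives

$$x^\top Ry\le\sqrt g\,\|x\|_*\|y\|_*.\tag{S1}$$

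Jensen's inequality on each unit interval gives

$$\sum_{k\le r}\omega_k^{4/3}\le3\cdot2^{-4/3}r^{1/3},\qquad\sum_{r<k\le d}\omega_k^2\le\tfrac14\ln(d/r).$$

By Hölder's inequality on these two ranges,

$$\|x\|_*\le\tfrac12\,3^{3/4}r^{1/4}\|x\|_4+\tfrac12\sqrt{\ln(d/r)}\,\|x\|.\tag{S2}$$

Fix $r$, put $a=(\sum_{i\le r}\sigma_i^2)^{1/2}$, and take $\xi$ uniformly from $\Xi$. For every $\xi$ we have $x^\top Ry=a^2$ and $\|x\|^2=\sum_{i\le r}\sigma_i\le\sqrt r\,a$. By (2), Cauchy–Schwarz and $\sum_ip_i[j]^2\le1$,

$$\mathbb E\|x\|_4^4\le3\sum_j\Big(\sum_{i\le r}\sigma_ip_i[j]^2\Big)^2\le3\sum_j\sum_{i\le r}\sigma_i^2p_i[j]^2=3a^2 .$$

The triangle inequality in $L^2$, applied to (S2), now gives $\mathbb E\|x\|_*^2\le\sqrt r\,a\,\lambda(M/r)$. In the same way $\mathbb E\|y\|_*^2\le\sqrt r\,a\,\lambda(N/r)$. Averaging (S1) and using Cauchy–Schwarz, we obtain

$$a^2\le\sqrt g\,\sqrt r\,a\,\sqrt{\lambda(M/r)\lambda(N/r)} .$$

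This holds for every $r$, so $g\ge G(\sigma)$. The first inequality of (a) follows from (1). The second is the choice $r=M$, since $\lambda(1)=9/4$.

**Part (b).** We first construct an orthonormal basis $p_1,\dots,p_d$ of $\mathbb R^d$ such that

$$\sum_{i\le d}\lambda(d/i)\langle p_i,u\rangle^2\le38\|u\|^2\qquad(u\in\mathbb T^d).\tag{S3}$$

For $i\le d/4$ let $d_i=\lfloor\sqrt{d/i}\rfloor$ and $h_i=\sum_{k\le d_i}1/k$. Since $\sum_id_i\le\sqrt d\cdot2\sqrt{d/4}=d$, there are disjoint blocks of coordinates of sizes $d_i$. Let $p_i$ have entries $(kh_i)^{-1/2}$, $k\le d_i$, on block $i$, and zeros elsewhere. Complete these vectors to an orthonormal basis in any way.

We have $h_i\ge\max\{1,\frac12\ln(d/i)\}$, so $\ln(ed/i)\le3h_i$. If $u$ has $k_i$ nonzero entries in block $i$, then $\langle p_i,u\rangle^2\le4k_i/h_i$. For $i>d/4$ we have $\ln(ed/i)<3$. Therefore

$$\sum_{i\le d}\ln(ed/i)\langle p_i,u\rangle^2\le12\|u\|^2+3\|u\|^2,$$

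and (S3) follows from $\lambda(t)\le\frac52\ln(et)$.

Take such bases $(p_i)$ of $\mathbb R^M$ and $(q_i)$ of $\mathbb R^N$, and set $R=\sum_{i\le M}\sigma_ip_iq_i^\top$. The definition of $G$ gives $\sigma_i^2\le G(\sigma)\lambda(M/i)\lambda(N/i)$. By Cauchy–Schwarz and (S3), all ternary $u,v$ satisfy $|u^\top Rv|\le38\sqrt{G(\sigma)}\,\|u\|\|v\|$. ∎

### S1.2 Proof of Lemma 1

We first record a stability property of $\Phi$. For each fixed $C\ge1$,

$$\Phi(b',L')=O(\Phi(b,L))\quad\text{if }\ b\le b'\le C\big(b+\log_2(2+L)\big)\ \text{ and }\ 0\le L'\le L+Cb'.\tag{S4}$$

Indeed, $\Phi(b,L)=b\,\phi(L/b)$, where $\phi(t)=(1+t)/\log_2(2+t)$ is increasing and $\phi(0)=1$. Also $\phi(t+C)\le(1+C)\phi(t)$, so $\Phi(b',L')\le(1+C)\Phi(b',L)$. If $b\ge\log_2(2+L)$, then $\Phi(b',L)\le2Cb\,\phi(L/b)$. Otherwise $b$ and $b'$ both lie in $[1,2C\log_2(2+L)]$, and both $\Phi(b,L)$ and $\Phi(b',L)$ have order $(2+L)/\log_2(2+L)$.

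**Parameters.** By (S4) we may increase $b$ and assume $b\ge\log_2(2+L)$. Let $J=\lceil1+L/b\rceil$, and let $h$ be the least positive integer with $4^h\ge2J$. Put

$$Q=2^h,\qquad w=1+\lceil(b+3)/h\rceil,\qquad k=wQ^2 .$$

Then $Q^2\le8J$ and $\frac12\log_2(2+L/b)\le h\le2b$. Hence $w\le8b/h$ and $k\le64Jb/h=O(\Phi(b,L))$.

**Scales.** At least $Q^2/2\ge J$ subsets of $\{1,\dots,2h\}$ have size at least $h$. Choose distinct ones $I_0,\dots,I_{J-1}$, in order of nonincreasing size. Then $I_i\subsetneq I_j$ implies $i>j$. For $z\in\{\pm1\}^{2h}$ put $\chi_i(z)=\prod_{l\in I_i}z_l$. Index the $k$ scales by pairs $(c,z)$ with $1\le c\le w$, and define

$$s(c,z)=\sum_{i=0}^{J-1}Q^{-c-iw-1}\chi_i(z).$$

**One digit.** Consider a position $p=c+jw$ with $0\le j<J$, and a digit $d\in\{0,\dots,Q\}$. Fix $h$ coordinates in $I_j$, and choose $d$ of the $Q$ sign patterns on them. Let $\Omega$ be the set of the $dQ$ points $z$ that show one of these patterns. Put $t(c,z)=\chi_j(z)\mathbf 1_\Omega(z)$.

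This ternary function of $z$ depends only on the coordinates in $I_j$. So $\sum_zt(c,z)\chi_i(z)$ vanishes unless $I_i\subseteq I_j$, and in particular it vanishes for $i<j$. It equals $dQ$ for $i=j$, and it is at most $Q^2$ in absolute value for $i>j$. Therefore

$$\Big|\sum_zt(c,z)s(c,z)-dQ^{-p}\Big|\le Q^2\sum_{i>j}Q^{-c-iw-1}\le2Q^{1-p-w}.\tag{S5}$$

**A window of digits.** By symmetry assume $x>0$. Choose $p_0\ge1$ with $Q^{-p_0}<x\le Q^{1-p_0}$; then $p_0\le1+L/h$. Expansion in base $Q$ gives digits $d_p\in\{0,\dots,Q\}$ with

$$\Big|x-\sum_{p=p_0}^{p_0+w-1}d_pQ^{-p}\Big|\le Q^{1-p_0-w}.$$

Write each of these positions as $p=c+jw$ with $1\le c\le w$. Since $p\le L/h+w$ and $hw\ge b$, we have $j<1+L/b\le J$. The $w$ positions have different values of $c$, so their digits use disjoint sets of scales. Together they define one vector $t\in\mathbb T^k$. Summing (S5) over the window gives

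$$|x-\langle t,s\rangle|\le5Q^{1-p_0-w}\le5Q^{1-w}x\le2^{-b}x.\qquad∎$$

### S1.3 Proof of Theorem 2: Upper Bound in Frobenius Norm

Using one term per entry represents $W$ exactly at rank $MN$. In this section and the next we may therefore assume $\Phi(b,L)<N$. In particular $b<N$, so all steps below take time polynomial in $N$.

Normalize $\|W\|_F=1$. Let $W_1$ consist of the $M$ longest columns and $W_2$ of the others. We approximate the two parts separately and pad the right factors with zeros. The matrix $W_1$ is square, so Corollary 1 gives squared error at most $\varepsilon^2/4$ at rank $O(Mb)$.

Each column $c_j$ of $W_2$ satisfies $\|c_j\|^2\le1/M$. Let $M'$ be the power of two in $[M,2M)$, and let $H$ consist of $M$ rows of the Sylvester–Hadamard matrix of order $M'$. For $\xi\in\Xi$ put

$$H_\xi=\operatorname{diag}(\xi)H,\qquad Z=H_\xi^\top W_2/\sqrt{M'} .$$

The matrix $H_\xi/\sqrt{M'}$ has orthonormal rows. Hence $W_2=H_\xi Z/\sqrt{M'}$ and $\|Z\|_F\le1$. By (2),

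$$\mathbb E\sum_{i,j}Z_{ij}^4\le\frac3{M'}\sum_j\|c_j\|^4\le\frac3{M^2}.$$

Fix $\xi\in\Xi$ for which the sum is at most $3/M^2$. Set $\tau=4/(\varepsilon M)$ and $\tau'=\varepsilon/(4\sqrt{MN})$, and approximate the entries of $Z$ as follows.

- Replace entries with $|Z_{ij}|>\tau$ by zero. The squared error is at most $3/(M^2\tau^2)\le\varepsilon^2/4$.
- Replace entries with $|Z_{ij}|<\tau'$ by zero. The squared error is at most $M'N\tau'^2\le\varepsilon^2/4$.
- For the other entries, apply Lemma 1 to $Z_{ij}/\tau$, with parameters $b+1$ and $\log_2(\tau/\tau')=L/2+2b+4$. The squared error is at most $\varepsilon^2\|Z\|_F^2/4\le\varepsilon^2/4$.

The result is $\widetilde Z=\sum_{l\le k}\tau s_lV_l$ with ternary matrices $V_l$, and $k=O(\Phi(b,L))$ by (S4). Thus

$$\frac{H_\xi\widetilde Z}{\sqrt{M'}}=\sum_{l\le k}\frac{\tau s_l}{\sqrt{M'}}\,H_\xi V_l$$

is a TSVD of rank $kM'$, at squared distance at most $3\varepsilon^2/4$ from $W_2$. The total squared error is at most $\varepsilon^2$. Since $b\le\Phi(b,L)$, the total rank is $O(M\Phi(b,L))$. ∎

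### S1.4 Proof of Theorem 2: Upper Bound in Operator Norm

Write $\ell(r)=\lambda(M/r)\lambda(N/r)$. The next lemma uses Theorem 1 at intermediate values of $r$.

**Lemma 2.** *For $E\in\mathbb R^{M\times N}$ and an integer $1\le r\le M$, one can compute in polynomial time a TSVD $A$ of rank $O(r\ell(r))$ with $\|E-A\|_{\rm op}\le\|E\|_F/\sqrt r$.*

*Proof.* Assume $E\ne0$. Put $r_j=\lceil r/2^j\rceil$, $\tau_j=2^{-j}\|E\|_F/\sqrt r$ and $E_0=E$. Let $j_*$ be the least positive index with $r_{j_*}=1$.

Stage $j=1,\dots,j_*$ receives a matrix $E_{j-1}$ with $\|E_{j-1}\|_F^2\le r_{j-1}\tau_{j-1}^2$. Run the greedy iteration on it until the singular values of the residual satisfy $\sum_{i\le r_j}\sigma_i^2\le r_j\tau_j^2$. Until then, Theorem 1(a) gives a gain of at least $\tau_j^2/\ell(r_j)$ per step. So the stage takes at most $4r_{j-1}\ell(r_j)$ steps.

If $j<j_*$, split the residual as $E_j+F_j$, where $E_j$ consists of its top $r_j$ singular components. Then $\|E_j\|_F^2\le r_j\tau_j^2$ and $\|F_j\|_{\rm op}\le\tau_j$. If $j=j_*$, call the whole residual $F_j$; again $\|F_j\|_{\rm op}\le\tau_j$.

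Let $A$ be the sum of all the terms selected. Then $E-A=\sum_{j\ge1}F_j$ has operator norm at most $\tau_0$. For $j\le j_*$ we have $r_{j-1}\le4r/2^j$ and $\ell(r_j)=O(j^2\ell(r))$. The total rank is therefore $O(r\ell(r)\sum_jj^22^{-j})=O(r\ell(r))$. ∎

Now let $\Lambda=2+L$ and $r=\lceil M/\Lambda^2\rceil$. Apply Section S1.3 with tolerance $\varepsilon/\Lambda$. By (S4) the rank is still $O(M\Phi(b,L))$. The residual $E$ satisfies

$$\|E\|_F\le\frac\varepsilon\Lambda\sqrt M\,\|W\|_{\rm op}\le\varepsilon\sqrt r\,\|W\|_{\rm op}.$$

If $r=1$, we are done. Otherwise $r\le2M/\Lambda^2$. Since $M/r\le\Lambda^2$ and $N/r\le2^L\Lambda^2$, we also have $\ell(r)=O(\Lambda^2)$. Lemma 2 then reduces the operator error to $\varepsilon\|W\|_{\rm op}$ with $O(M)$ further terms. ∎

### S1.5 Proof of Theorem 2: Lower Bound

Approximating successive residuals shows that $K(M,N,\varepsilon^{28})\le28\,K(M,N,\varepsilon)$ in either norm. Also $\Phi$ increases with $b$. So it suffices to treat $\varepsilon\le2^{-28}$, which we assume from now on.

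Relative error $\varepsilon$ in either norm implies

$$\|W-A\|_F\le\varepsilon\sqrt M\,\|W\|_{\rm op}.\tag{S6}$$

We prove two lemmas about this weaker requirement.

**Lemma 3.** *There is an $M\times N$ matrix $W$ for which every TSVD satisfying (S6) has rank at least $M\min\{N/2,\,b/16\}$.*

**Lemma 4.** *If $L\ge8b$, there is an $M\times N$ matrix $W$ for which every TSVD satisfying (S6) has rank at least $ML/(64\log_2(2+L/b))$.*

These imply the lower bound. If $L<8b$, then $\Phi\le9b$ and Lemma 3 applies. If $L\ge8b$, then $\Phi\le\frac98L/\log_2(2+L/b)$ and Lemma 4 applies.

We use two standard Gaussian facts.

- **(G1)** Any ball of radius $\rho\sqrt d$ in $\mathbb R^d$ has standard Gaussian measure at most $(\sqrt e\,\rho)^d$. Indeed, the density is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$.
- **(G2)** A standard Gaussian $M\times n$ matrix $X$ satisfies $\mathbb E\|X\|_{\rm op}\le\sqrt M+\sqrt n$ [17]. For $n\ge M$, Markov's inequality gives $\|X\|_{\rm op}\le4\sqrt n$ with probability at least $1/2$.

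*Proof of Lemma 3.* Let $D=MN$ and $K=\lfloor M\min\{N/2,b/16\}\rfloor$, and let $W$ be standard Gaussian. The TSVDs of rank at most $K$ lie in at most $3^{K(M+N)}\le2^{Db/5}$ linear subspaces, one for each $(U,V)$. Each subspace has some codimension $d\ge D/2$.

Apply (G1) in the orthogonal complement. The probability that $W$ is within $4\varepsilon\sqrt D$ of a given subspace is at most

$$(4\sqrt{2e}\,\varepsilon)^d\le(10\varepsilon)^{D/2}\le2^{-Db/4}.$$

The union over all subspaces has probability at most $2^{-Db/20}<1/2$. By (G2), some $W$ outside this union has $\|W\|_{\rm op}\le4\sqrt N$. No TSVD of rank at most $K$ satisfies (S6) for this $W$. ∎

*Proof of Lemma 4.* Here $L\ge224$. Put

$$\delta=8\varepsilon,\qquad B=\lceil3/\varepsilon\rceil,\qquad J=\lfloor L/(8b)\rfloor,\qquad n=M\lceil4L^2\rceil .$$

We find one block that is hard to approximate, and repeat it at $J$ widely separated scales.

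**Step 1: there are few codebooks.** For $K\le ML$, $U\in\mathbb T^{M\times K}$ and $S\in\mathbb R^K$, define the *codebook* $Y(U,S)$ as follows. Take all vectors $U\operatorname{diag}(S)v$ with $v\in\mathbb T^K$, round each coordinate down to $\delta\mathbb Z$, and keep the rounded vectors of norm at most $9\sqrt M$.

To count codebooks, pad with zeros so that $K=\lfloor ML\rfloor$. Each coordinate of $U\operatorname{diag}(S)v$ has the form $\langle t,S\rangle$ with $t\in\mathbb T^K$. For fixed $U$, the codebook is therefore determined by which of the inequalities

$$\langle t,S\rangle\ge i\delta\qquad\big(t\in\mathbb T^K\setminus\{0\},\ i\in\mathbb Z,\ |i|\le9\sqrt M/\delta+1\big)$$

hold. Their number $\nu$ satisfies $\nu+1\le3^K\cdot3\sqrt M/\varepsilon$.

Choose one $S$ for each truth pattern, and lower all thresholds slightly. The chosen points then lie in distinct open cells of an arrangement of at most $\nu$ hyperplanes in $\mathbb R^K$. There are at most $\sum_{i\le K}\binom\nu i\le(\nu+1)^K$ such cells. Including the choice of $U$, the binary logarithm of the number of codebooks is at most

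$$2MK+K(2K+2+M+b)\le3M^2L^2 .$$

**Step 2: a hard block.** Call a codebook *thin* if every subset of it with mutual distances at least $2\delta\sqrt M$ has at most $\varepsilon^{-M/2}$ points. Taking a maximal such subset, we see that the closed $2\delta\sqrt M$-neighborhood of a thin codebook is covered by at most $\varepsilon^{-M/2}$ balls of radius $4\delta\sqrt M$. By (G1), its Gaussian measure is at most $(32\sqrt{e\varepsilon})^M\le2^{-8M}$.

Let $X$ be a standard Gaussian $M\times n$ matrix. The probability that at least $n/4$ of its columns lie in a given such neighborhood is at most $2^n2^{-2Mn}\le2^{-4M^2L^2}$. By Step 1, the union over thin codebooks has probability less than $1/2$. Using (G2), fix $X$ with $\|X\|_{\rm op}\le4\sqrt n$ such that

$$\text{every thin codebook is within }2\delta\sqrt M\text{ of fewer than }n/4\text{ columns of }X.\tag{S7}$$

**Step 3: the matrix.** For $j=1,\dots,J$, let *level $j$* consist of $B^{2j}$ copies of $B^{-j}X$, placed side by side. Since $B\le2^{2b}$, the levels together have at most

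$$2nB^{2J}\le10ML^22^{L/2}\le N$$

columns. Let $W$ consist of all the levels, padded with zero columns. Then $WW^\top=JXX^\top$, so $\|W\|_{\rm op}\le4\sqrt{Jn}$.

Suppose $A=U\operatorname{diag}(S)V$ has rank $K$ and satisfies (S6). If $K>ML$, there is nothing to prove, so assume $K\le ML$. The total squared error is at most $16\varepsilon^2MJn$. Hence at least $J/2$ levels have squared error at most $32\varepsilon^2Mn=\delta^2Mn/2$. Call these levels *good*.

**Step 4: each good level gives many separated points.** In a good level $j$, take the copy with the smallest error and multiply it by $B^j$. This gives a ternary matrix $V'$ with

$$\|X-U\operatorname{diag}(B^jS)V'\|_F^2\le\delta^2Mn/2 .$$

So at least $n/2$ columns of $X$ have error at most $\delta\sqrt M$. Since $\|X\|_F^2\le16Mn$, at most $n/4$ columns have norm above $8\sqrt M$. Rounding moves a vector by at most $\delta\sqrt M$, and $8+2\delta\le9$. Thus at least $n/4$ columns are within $2\delta\sqrt M$ of $Y(U,B^jS)$. By (S7), this codebook is not thin.

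Any two rounding errors lie in $[0,\delta)^M$, so they differ by at most $\delta\sqrt M$. Undoing the rounding and the scaling, we obtain a set $P_j\subset\mathbb T^K$ with $|P_j|>\varepsilon^{-M/2}$ such that

$$\|U\operatorname{diag}(S)v\|\le10\sqrt M\,B^{-j},\qquad\|U\operatorname{diag}(S)(v-v')\|\ge\delta\sqrt M\,B^{-j}\tag{S8}$$

for all distinct $v,v'\in P_j$.

**Step 5: adding the levels.** Choose one $v_j\in P_j$ for each good level. We claim that different choices have different sums $\sum_jv_j$. Suppose two choices first differ at level $j$. By (S8), the images of their sums under $U\operatorname{diag}(S)$ are at distance at least

$$\delta\sqrt M\,B^{-j}-\sum_{i>j}20\sqrt M\,B^{-i}\ge\sqrt M\,B^{-j}\Big(\delta-\frac{20}{B-1}\Big)>0 .$$

This proves the claim. All the sums lie in $\{-J,\dots,J\}^K$, so

$$(2J+1)^K\ge\prod_{j\text{ good}}|P_j|\ge2^{bMJ/4}.$$

Finally, $J\ge L/(16b)$ and $2J+1\le2+L/b$. Therefore

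$$K\ge\frac{ML}{64\log_2(2+L/b)} .$$

This proves Lemma 4 and completes the proof of Theorem 2. ∎
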